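# Many-agent Exploration of a Birth-Death Process with Self-transitions is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$ identical, communicating agents who start at the left end of a Birth-Death Markov Decision Process (BDP) and must visit every state in minimum expected time. Chan and Feron showed that, without self-transitions, two agents do best by each following the single-agent greedy policy. We show how much of this survives when self-transitions are allowed. With $k$ part of the input and probabilities written in binary, deciding whether the optimal time is at most a given bound is EXPTIME-complete, even with at most two actions per state. Following the single-agent optimal policy loses a factor of at most $k$, and this is tight. However, some stationary policy, used by all agents without communication, is always within a factor 28 of optimal.

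## 1 Introduction

This paper asks how far the multi-agent result of Chan and Feron [4] can be extended. They consider two agents who start in state 1 of a BDP, and minimize the expected "covering time", the time until every state has been visited. If the interior states have no self-transitions, they prove that each agent can ignore the other and act greedily. They anticipate computational difficulty for more general MDPs.

We show that the difficulty already arises on a BDP. Once self-transitions are allowed, the problem with many agents is EXPTIME-complete (Theorem 3.1), so it has no polynomial-time algorithm. This happens although the agents are identical, start together, move independently along a line, and have unconstrained choices of action. Our instances use exponentially small probabilities, and the gap they exhibit is exponentially small in relative terms. We also bound what the agents lose by not communicating (Theorems 2.1 and 2.2).

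The closest earlier work is by Jonáš, Kučera, Kůr, Mačák and Řehák [8], who minimize the expected time until one of $k$ agents reaches its target in a general MDP. For communicating agents they prove PSPACE-hardness, and give an algorithm which is exponential only in $k$. They also show that the benefit of communication is unbounded in general MDPs. Our lower bound matches their upper bound within the special case of a BDP. Nawaz and Ornik [10] study covering by non-communicating agents. Exponential-time completeness is known for queueing networks [11] and for populations which must all receive the same action [6]. In those models the controls of different components are tied together, whereas our agents share only their objective.

### 1.1 Notation and Terminology

A BDP has states $1,\dots,n$, and an action at state $i$ leads to $i-1$, $i$ or $i+1$. Following [4], the process is of *Type 1* if states $2,\dots,n-1$ have no self-transitions, and of *Type 2* if they are allowed. We assume that every state $i<n$ has an action which moves right with positive probability. A stationary policy is *proper* if it reaches the goal with probability 1 from every start.

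A *position* $x=(x_1,\dots,x_k)$ lists the states of the agents. It is *final* if some $x_j=n$. We write $e_j$ for the $j$th unit vector, $\mathbf 1=(1,\dots,1)$, and $x'$ for the position one step after $x$.

## 2 Covering Policies for Independent Agents

### 2.1 Problem Setup

At each step the team observes its position and chooses an action for every agent. The agents then move independently. Since they start at $\mathbf 1$, the states are covered exactly when a final position is reached.

Let $C^*(x)$ be the minimum expected time to reach a final position from $x$, and let $V^*(i)$ be the corresponding single-agent value. Let $C_\pi$ be the expected covering time when every agent follows the stationary single-agent policy $\pi$.

**Lemma 2.1** *Suppose $D$ vanishes at final positions, and $D(x)-\mathbb E D(x')\le\beta$ for every non-final $x$ and every choice of actions. Then $D\le\beta C^*$.*

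**Proof:** Sum the inequality along an optimal policy. ■

### 2.2 Type 1: no self-transitions

The theorem of [4] holds for any number of agents. To see this, let $u_t(i)$ be the least probability that one agent, starting at $i$, has not reached $n$ after $t$ steps. This is nonincreasing in $i$. Hence the greedy action, which maximizes the probability of moving right, attains the minimum for every $t$.

By induction on $t$, the team is unfinished after $t$ steps with probability at least $\prod_j u_t(x_j)$, with equality for greedy agents. Summing over $t$ shows that they are optimal.

### 2.3 Type 2: individually optimal policies

**Theorem 2.1** *In a Type 2 BDP, every single-agent optimal policy $\pi$ satisfies $C_\pi\le k\,C^*(\mathbf 1)$. For every $k$, the factor $k$ is best possible, even with at most two actions per state and a unique single-agent optimal policy.*

**Proof:** Let $D(x)=\prod_j V^*(x_j)/V^*(1)$. Each factor lies in $[0,1]$, and its expectation falls by at most $1/V^*(1)$ per step. Lemma 2.1 gives $V^*(1)\le kC^*(\mathbf 1)$, and clearly $C_\pi\le V^*(1)$.

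For tightness, give each state $i<n$ an action *wait*, which moves right with probability $\theta$ and otherwise stays. Give states $2,\dots,n-1$ also an action *gamble*, which moves left or right with probability $\frac12$ each. Then $V^*(i)=(n-i)/\theta$, and waiting is the only optimal action. An agent who always waits has a hitting time with standard deviation at most $\sqrt{n-1}/\theta$. Therefore
$$C_\pi\ge (n-1-k\sqrt{n-1})/\theta .$$

Now let all agents gamble whenever they can. Watch until some agent is outside state 1, and follow that agent until it hits 1 or $n$. It hits $n$ with probability at least $1/(n-1)$. Repeating such trials gives
$$C^*(\mathbf 1)\le (n-1)\Big(\frac1{1-(1-\theta)^k}+n^2\Big).$$
Let $\theta\to0$, and then $n\to\infty$. ■

In this example, gambling barely changes an agent's mean time in relative terms, but greatly increases its spread. The team benefits because only the first arrival counts.

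### 2.4 Type 2: the best common policy

For a proper stationary policy $\pi$, let $X$ be one agent's time to go from 1 to $n$. For $s>0$ put
$$\varphi_\pi(s)=-\ln\mathbb E e^{-sX},\qquad m_\pi(s)=\varphi_\pi'(s).$$
The function $\varphi_\pi$ is concave, and $m_\pi(s)$ is the mean of $X$ after its law is reweighted by $e^{-sX}$. The next lemma uses the classical eigenvalue formula for birth-death passage times (see [5]).

**Lemma 2.2**

*a) $s\,m_\pi(s)$ is nondecreasing in $s$.*

*b) If $\pi$ and $\pi'$ differ at only one state, then $|m_\pi(s)-m_{\pi'}(s)|\le1/s$.*

*c) If $\mathbb Ee^{-sX}\ge\beta/k$ with $\beta>0$, then $C_\pi\le 2m_\pi(s)/(1-e^{-\beta/2})$.*

**Proof:** Let $P$ be the transition matrix restricted to $1,\dots,n-1$, and let $\zeta=e^{-s}$. Since $P$ is nonnegative and tridiagonal, it has the same principal minors as a symmetric matrix. Its eigenvalues $\theta_l$ thus lie in $(-1,1)$. Cramer's rule gives
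$$\mathbb Ee^{-sX}=\frac{\zeta^{n-1}\prod_i p_{i,i+1}}{\det(I-\zeta P)},\qquad m_\pi(s)=\sum_l\frac1{1-\theta_l\zeta},$$
where $p_{i,i+1}$ is the probability of moving right at $i$.

*a)* We have $\theta_l\zeta/(1-\theta_l\zeta)\le\zeta/(1-\zeta)\le1/s$. Differentiating gives $-m_\pi'\le m_\pi/s$.

*b)* Suppose the policies differ at $i$. Let $G(\zeta)$ be the $(i,i)$ entry of $(I-\zeta P)^{-1}$. It is a cofactor, common to both policies, divided by $\det(I-\zeta P)$. So $m_\pi-m_{\pi'}$ is the difference between the two values of $\zeta G'/G$.

Each value is nonnegative, since $G$ is a power series with nonnegative coefficients. Each is at most $1/s$, since by the spectral theorem $G$ is a nonnegative combination of the functions $1/(1-\theta_l\zeta)$.

*c)* Markov's inequality for the reweighted law gives $\mathbb P(X\le2m_\pi(s))\ge\beta/(2k)$. Starting further right only increases this probability. So in each window of $\lfloor2m_\pi(s)\rfloor$ steps, the team finishes with probability at least $1-e^{-\beta/2}$. ■

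**Theorem 2.2** *For every Type 2 BDP and every $k$, some deterministic stationary policy $\pi$ satisfies $C_\pi\le28\,C^*(\mathbf 1)$.*

**Proof:** Assume $k\ge2$. Let $\varphi=\min_\pi\varphi_\pi$ over deterministic proper policies, and let
$$t=\sup_{s>0}\frac{\varphi(s)-\ln k}{s}.$$
Maximizing $\mathbb Ee^{-sX}$ is a discounted problem, so neither memory nor randomization helps [2]. By Jensen's inequality and a sum over the agents, $e^{-sC^*(\mathbf 1)}\le ke^{-\varphi(s)}$. Hence $C^*(\mathbf 1)\ge t$.

The quotient tends to $-\infty$ as $s\to0$, and to $n-1$ as $s\to\infty$. If the supremum is not attained, then $t=n-1$, and letting $s\to\infty$ yields a policy with $\mathbb P(X=n-1)\ge1/k$. Using windows of $n-1$ steps, this policy has $C_\pi\le t/(1-e^{-1})$.

Otherwise, let $s_1$ attain the supremum, and call $\pi$ *active* if $\varphi_\pi(s_1)=\varphi(s_1)$. The one-sided derivatives of $\varphi$ show that some active policy has $m_\pi(s_1)\le t$, and some has $m_\pi(s_1)\ge t$. If $s_1t\le1$, apply Lemma 2.2(c) to the first of these with $\beta=1/e$. This gives $C_\pi\le12t$.

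Suppose $s_1t>1$. Every state is visited, so a policy is active exactly when its action at each state is optimal in the discounted Bellman equation. We can therefore pass between the two policies through active policies, changing one state at a time. By Lemma 2.2(b), one of these has $t\le m_\pi(s_1)\le2t$.

For this policy, concavity gives $\varphi_\pi(s)\le\ln k+2ts$ for all $s$. Choose $s_0$ with $\varphi_\pi(s_0)=\ln k$. By Lemma 2.2(a),
$$s_0m_\pi(s_0)\le\int_{s_0}^{es_0}m_\pi(s)\,ds\le2ets_0 .$$
Lemma 2.2(c) now gives $C_\pi\le4et/(1-e^{-1/2})<28t$. ■

## 3 Optimal Covering Policies for Communicating Agents

### 3.1 Problem Setup

The input is a Type 2 BDP with rational probabilities in binary, a number of agents $k$ in unary, and a rational bound $b^*$. The question is whether $C^*(\mathbf 1)\le b^*$.

The reduction has three steps. We first build BDPs in which the team is rewarded for keeping a sum of "heights" at a target value. We then describe a token game which simulates an exponentially long computation. Finally, we write the rules of that game into the digits of the heights.

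### 3.2 A balancing problem

**Definition 3.1** *A* balancing problem *consists of integers $k$ and $n\ge4$, together with rational heights $\eta_1<\dots<\eta_{n-1}$, a target $\eta^*$, charges $c_i\ge0$, and a slip rate $\nu>0$. Its rates are*
$$\lambda_2=\frac{1+\nu(\eta_2-\eta_1)}{\eta_3-\eta_2},\qquad\lambda_{n-1}=0,\qquad\lambda_i=\frac1{\eta_{i+1}-\eta_i}\ \text{ otherwise.}$$
*We require $2k\nu\le\lambda_{\min}$, where $\lambda_{\min}=\min_{i\le n-2}\lambda_i$.*

For non-final $x$, define
$$\rho(x)=\tfrac12\Big(\sum_j\eta_{x_j}-\eta^*\Big)^2+\sum_jc_{x_j}.$$
For a function $F$ on non-final positions, define $\mathcal BF=\mathcal B^+F-\mathcal B^-F$, where
$$\mathcal B^+F(x)=\sum_{j:\,x_j\le n-2}\lambda_{x_j}\big(F(x)-F(x+e_j)\big),\qquad \mathcal B^-F(x)=\nu\sum_{j:\,x_j=2}\big(F(x-e_j)-F(x)\big).$$

**Definition 3.2** *A pair $(\gamma,F)$ is* feasible *if $F$ is nonincreasing in each coordinate and $\gamma+\mathcal BF\le\rho$. We call $F$* convex *if it is a convex function of each agent's height when the other agents are fixed.*

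These are average-cost Bellman inequalities. Each agent gains height at unit mean speed, and may discard height or bet it fairly. An agent in state 2 occasionally slips to state 1. The team pays at rate $\rho$.

Call $F(x)-F(x+e_j)$ a *drop* of $F$ at $x$. If $F$ is nonincreasing and its largest drop $\mu$ occurs at $x$, then
$$\mathcal BF(x)\ge(\lambda_{\min}-k\nu)\mu\ge\lambda_{\min}\mu/2. \tag{1}$$

Let $\Gamma\ge2$ bound $k,n,\nu,|\eta^*|$ and all $|\eta_i|$, $c_i$ and $1/(\eta_{i+1}-\eta_i)$. In the next lemma, $O(\cdot)$ hides a fixed power of $\Gamma$. The number $\varepsilon$ is any positive rational below a suitable fixed power of $1/\Gamma$.

**Lemma 3.1** *Given a balancing problem and $\varepsilon$, one can construct in polynomial time an $n$-state Type 2 BDP with at most two actions per state, and a rational $C_0\ge\varepsilon^{-7}/2$, with the following properties. Write $C^*(\mathbf 1)=C_0(1+\varepsilon^2\gamma_\varepsilon)$.*

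*a) If $(\gamma,F)$ is feasible, $F$ is convex, and $|\gamma|,|F|\le\Gamma$, then $\gamma_\varepsilon\ge\gamma-O(\varepsilon)$.*

*b) Some feasible pair $(\gamma,F)$ has $\gamma\ge\gamma_\varepsilon-O(\varepsilon)$.*

**Proof:** Subtract $\eta^*/k$ from all heights, so that the target is 0. Put $\sigma=\varepsilon^7$ and $h_n=0$. For $i<n$ put
$$h_i=1-\varepsilon\eta_i,\qquad\delta_i=\frac1k+\varepsilon\eta_i+\varepsilon^2\Big(\frac{\eta_i^2}2-c_i\Big).$$
There are two actions.

- *Gamble*, available at $2\le i<n$, moves left or right with the probabilities which preserve the mean of $h$.
- *Wait* moves left with probability $\sigma l_i$, moves right with probability $\sigma r_i$, and otherwise stays. Here $l_2=\nu/(k\varepsilon)$, all other $l_i$ are 0, and $r_i$ is defined by
$$r_i(h_i-h_{i+1})-l_i(h_{i-1}-h_i)=\delta_ih_i.$$

Thus $r_i=(\lambda_i+O(\varepsilon))/(k\varepsilon)$, and a waiting agent moves with probability $O(\varepsilon^6)$.

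Let $H(x)=\prod_jh_{x_j}$, $\Delta(x)=\sum_j\delta_{x_j}$, and $\mathcal L=\sum_j\mathcal L_j$, where
$$\mathcal L_jD(x)=r_{x_j}\big(D(x)-D(x+e_j)\big)+l_{x_j}\big(D(x)-D(x-e_j)\big).$$
Then $\mathcal L_jH=\delta_{x_j}H$. With $Y=-\ln H$, we have $\Delta=1+Y-\varepsilon^2\sum_jc_{x_j}+O(\varepsilon^3)$. Since $e^{-Y}(1+Y)=1-Y^2/2+O(|Y|^3)$,
$$\mathcal LH=H\Delta=1-\varepsilon^2\rho+O(\varepsilon^3). \tag{2}$$
At non-final positions, define $W$ by $\sigma C^*=(1+W)H$. Take $C_0=H(\mathbf 1)/\sigma$, so that $\gamma_\varepsilon=W(\mathbf 1)/\varepsilon^2$.

*a)* Subtract a constant so that $F\le0$, and extend $F$ by 0 to final positions. Let
$$D=(1+\varepsilon^2\gamma)H+k\varepsilon^3F.$$
By (2) and feasibility,
$$\mathcal LD=1+\varepsilon^2(\gamma-\rho+\mathcal BF)+O(\varepsilon^3)\le1+O(\varepsilon^3).$$
Also, each $\mathcal L_jD=1/k+O(\varepsilon)$ is positive.

A gamble never lowers the mean of $D$, wherever the other agents are. Below state $n-1$ this follows from convexity. At state $n-1$ it holds because neither outcome lowers $F$.

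Suppose the agents in $J$ wait and the rest gamble. Averaging over the gambles one at a time gives
$$D(x)-\mathbb ED(x')\le\sigma\sum_{j\in J}\mathcal L_jD(x)+O(\varepsilon^{12})\le\sigma\big(1+O(\varepsilon^3)\big).$$
The first error term accounts for simultaneous moves of waiting agents. Lemma 2.1 now gives $W\ge\varepsilon^2\gamma-O(\varepsilon^3)$ at every non-final position. This proves (a). Applied to the pair $(0,0)$, it also shows that $W\ge-O(\varepsilon^3)$.

*b)* If all agents wait, the mean of $H$ falls by at least $\sigma/2$ per step. Hence $\sigma C^*\le3$ everywhere.

From a non-final position $x+e_j$, let agent $j$ gamble until it hits $x_j$ or $n$, while the others wait. It hits $x_j$ with probability $h_{x_j+1}/h_{x_j}$. Its value of $h$ is a bounded martingale with steps of size at least $\varepsilon/\Gamma$, so this takes $O(\varepsilon^{-2})$ expected steps. Another agent moves during this time with probability $O(\varepsilon^4)$. Therefore
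$$W(x+e_j)\le W(x)+O(\varepsilon^4).$$
It follows that $F=W/(k\varepsilon^3)-\theta\sum_jx_j$ is nonincreasing for some $\theta=O(\varepsilon)$.

Bellman's inequality for the joint action in which all agents wait gives $\mathcal L(\sigma C^*)\le1+O(\varepsilon^5)$. Substitute $\sigma C^*=(1+W)H$ and use (2) to obtain
$$H\Delta\,W/\varepsilon^2+\tilde{\mathcal B}F\le\rho+O(\varepsilon). \tag{3}$$
Here $\tilde{\mathcal B}$ is $\mathcal B$ with its rates replaced by $k\varepsilon r_{x_j}H(x+e_j)$ and $\nu H(x-e_j)$. Each differs from the original rate by a factor $1+O(\varepsilon)$.

Since $W\ge-O(\varepsilon^3)$, the argument for (1), applied to (3), shows that all drops of $F$ are $O(1)$. Hence $\tilde{\mathcal B}F=\mathcal BF+O(\varepsilon)$ and $W=W(\mathbf 1)+O(\varepsilon^3)$. Inequality (3) also gives $W=O(\varepsilon^2)$. So (3) becomes $\gamma_\varepsilon+\mathcal BF\le\rho+O(\varepsilon)$. ■

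Identity (2) is the source of all interaction between the agents. To first order, every position is equally good. To second order, the team pays for the square of its total imbalance.

### 3.3 A token game

We use a theorem of Goldwasser, Kalai and Rothblum [7]: *every language in P has a public-coin interactive proof, with error at most $1/3$, whose verifier uses logarithmic space and polynomial time.* Coins and messages are read once, and the prover sees each coin when it is tossed. By padding, every language in EXPTIME has such a verifier using polynomial space and exponential time.

Fix such a language and an input. The verifier gives a game with $T\le2^{\mathrm{poly}}$ rounds. A *configuration* $y$ is a bit string of polynomial length which includes a round number in $\{1,\dots,T\}$. A *node* is a pair $u=(y,b)$, where $b\in\{0,1\}$ is the latest coin, and $t(u)$ is its round number.

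If $t(u)<T$, the prover picks one of at most two *successor* configurations in the next round, and a new coin is tossed. Successors are computable in polynomial time. We add a root $u_0$ in round 0, whose only successor is the initial configuration.

In round $T$, let $r(u)$ be 0 for acceptance and 1 for rejection. In earlier rounds let
$$r(u)=\min_y\tfrac12\big(r(y,0)+r(y,1)\big),$$
where $y$ ranges over successors. Then $r(u_0)\le1/3$ if the input is in the language, and $r(u_0)\ge2/3$ otherwise.

**Slots.** We use two blocks of slots, one for even rounds and one for odd rounds. Each block has a pair of slots for every bit of a configuration, a pair for a parity bit, and four flags $\alpha_0,\alpha_1,\beta_0,\beta_1$.

The set $\mathrm{word}(y)$ records $y$ and its parity by choosing one slot from each pair, in the block for its round. With flags taken from that block, and four further slots $p,p',q,q'$, define
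$$S(y,b)=\mathrm{word}(y)\cup\{\alpha_b,\beta_b\},\qquad S(u_0)=\{p,p'\}.$$
For a successor $y$ of $u$, define $Z(u,y)=S(u)\cup\mathrm{word}(y)\cup\{\alpha_0,\alpha_1\}$, with the flags in the block of $y$. The parity bit and flags ensure that
$$|S(u')\setminus S(u)|\ge2\quad\text{whenever }u'\ne u. \tag{4}$$

Call all these slots *working* slots, and let $d$ be their number. Add a set $z^-$ of $d-1$ *reserve* slots, and one *rest* slot $*$. A *placement* $z$ is a subset of the $2d$ slots, thought of as the slots holding tokens. It is *full* if $|z|=d$. We write $+$ and $-$ for adding and removing a slot, and put $z^0=z^-+*$.

**Costs.** Let
$$Q=1000d^2T,\qquad K=Q(T+1),\qquad\bar\ell=2dK+1.$$
Let $z$ be a full placement without $*$, and let $A$ be its set of working slots. Its cost $\ell(z)$ is the least applicable entry of Table 1, or $\bar\ell$ if none applies. Set $\ell(z^0)=0$, and give cost $\bar\ell$ to every other full placement containing $*$.

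| Case | Working part $A$ | Cost |
|---|---|---|
| 1 | $S(u)\subseteq A\subseteq Z(u,y)$ and $\mathrm{word}(y)\not\subseteq A$ | $1$ |
| 2 | $A=Z(u,y)$ | $2Q+1$ |
| 3 | $S(y,b)\subseteq A\subseteq S(u)\cup S(y,b)$ | $1$ |
| 4 | $A=S(u)+q$ with $t(u)=T$ | $Qr(u)+1$ |
| 5 | $A\supseteq\{q,q'\}$, or $A$ is a single slot other than $p,p'$ | $1$ |
| 6 | $A=\{p\}$ or $A=\{p'\}$ | $dK+1$ |

Table 1: Costs of placements. In cases 1–3, $y$ is a successor of $u$.

Case 1 writes the next configuration. Case 2 tosses the coin, as a race between the slots $\beta_0$ and $\beta_1$. Case 3 erases the old configuration.

**Values.** Put
$$\psi(u)=Q\big(T-t(u)+r(u)\big)\le K,\qquad K'=K+\psi(u_0)/d\le2K.$$
For any placement $z$, let $v(z)$ be the least of the following numbers:

- $K'$;
- $\psi(u)$, for each $u$ with $S(u)\subseteq z$;
- $0$, if $z\supseteq\{q,q'\}$, or if $z\supseteq z^-+j$ for some slot $j\notin z^-\cup\{p,p'\}$.

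Adding a token never increases $v$.

**Lemma 3.2**

*a) Every full $z\ne z^0$ satisfies $\sum_{j\notin z}\big(v(z)-v(z+j)\big)\le\ell(z)-1$.*

*b) Let $f$ be a function on full placements with $f(z^0)=0$. Suppose that*
$$\sum_{j\in J}\big(f(z)-f(z+j-i_j)\big)\le\ell(z)+1 \tag{5}$$
*for every full $z$ without $*$, every set $J$ of empty slots, and all choices $i_j\in z$. Then $f(z^-+j)\le v(z^-+j)+10T$ for every $j\notin z^-$.*

**Proof:** *a)* There are $d$ empty slots, so the sum is always at most $dK'\le\bar\ell-1$. In case 5 it is 0. In case 6 it is $dK'-\psi(u_0)=dK$.

In cases 1–4, one extra token can complete the reserve only if $A=\{p,p'\}$, and doing so does not change $v$. We use (4) to find which other sets one token can complete.

In case 1, every set $S(u')$ in the block of $y$ lacks both a word slot and a $\beta$ flag, so the sum is 0. In case 3, only $S(u)$ can be completed. Since $\psi(u)\ge\psi(y,b)$, the sum is again 0. In case 4, only $q'$ contributes, and it contributes $Qr(u)$. In case 2, only $\beta_0$ and $\beta_1$ contribute, giving
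$$2\psi(u)-\psi(y,0)-\psi(y,1)\le2Q.$$

*b)* Let $\hat f(A)$ be the maximum of $f$ over full placements without $*$ whose working part is $A$. A working slot can be added by removing a reserve token. If $|A|\ge2$, one can be deleted by filling a reserve slot. By (5), such a move from a placement of cost 1 lowers $f$ by at most 2.

If $A$ is a single slot other than $p,p'$, replacing it by $*$ shows that $\hat f(A)\le2$. Deleting slots down to $\{q,q'\}$, and then to $\{q\}$, gives $\hat f(A)\le2d$ whenever $A\supseteq\{q,q'\}$.

Now consider nodes reachable from the root. If $t(u)=T$, adding $q$ and then $q'$ gives $\hat f(S(u))\le\psi(u)+2d+4$.

If $t(u)<T$, take an optimal successor $y$. Add $\alpha_0,\alpha_1$ and then $\mathrm{word}(y)$, reaching $Z(u,y)$. Apply (5) with $J=\{\beta_0,\beta_1\}$, letting $\beta_b$ replace $\alpha_{1-b}$. Then delete $S(u)$. This yields
$$\hat f(S(u))\le4d+1+Q+\tfrac12\sum_b\hat f(S(y,b)).$$
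By induction, $\hat f(S(u_0))\le\psi(u_0)+8dT$.

Finally, apply (5) at $z^-+p$ with all $d$ empty slots. Let $p'$ replace a reserve token, and let every other slot replace $p$. Then
$$d\,f(z^-+p)\le dK+2+\psi(u_0)+8dT+2(d-1).$$
So $f(z^-+p)\le K'+10T$. The same argument applies to $p'$. ■

### 3.4 Encoding the game in the heights

We pack linear equations into the digits of one number, as in Karp's reduction for Knapsack [9]. Cardinal et al. [3] likewise use sequences of subsets with a fixed sum to encode long computations.

Take a polynomial-size circuit of NAND gates whose inputs are the indicator vector of $A$ and a guess of a case and its parameters $u,y,b$. It outputs the cost in Table 1 if the guess is correct, and $\bar\ell$ otherwise. We may assume that every input feeds a gate, and that the outputs are distinct gates, one for each binary digit of $\bar\ell$.

Introduce a 0–1 variable $\omega_j$ for each input, and an output variable and a slack variable for each gate. Number the slots $1,\dots,2d$, with $*$ as slot 1, and number these variables $2d+1,\dots,k$. Let $z_j$ indicate whether $j\in z$.

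For each working slot $j$, with input variable $\omega_i$, write the equation $z_j-\omega_i=0$. For each gate with inputs $\omega_i,\omega_{i'}$, output $\omega_o$ and slack $\omega_s$, write
$$3(1-z_1)-\omega_i-\omega_{i'}-2\omega_o-\omega_s=0.$$
If $z_1=0$, the solutions are exactly the correct evaluations of the circuit on $A$ and some guess. If $z_1=1$, a solution must have $\omega=0$ and $A=\emptyset$.

Multiply the left sides by distinct powers of 10 and add them. The result has the form
$$I(z,\omega)=B+\sum_{j\le2d}a_jz_j-\sum_{j>2d}a_j\omega_j.$$
Here $a_1=-B<0$, reserve slots have $a_j=0$, and all other $a_j$ are positive integers. Each left side has absolute value at most 5, so $I=0$ exactly when all the equations hold. Put
$$M=\sum_j|a_j|,\quad\tau=\frac1{100dM^3\bar\ell},\quad\kappa=\frac{\tau^2}{2\bar\ell},\quad R=\frac{100k}\kappa,\quad\nu=R^{-3k-3}.$$

The balancing problem has $k$ agents and $n=2k+1$. States $2j-1$ and $2j$ form *well* $j$, with heights
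$$\eta_{2j-1}=R^j,\qquad\eta_{2j}=R^j+w_j,\qquad w_j=\begin{cases}1+\tau a_j,&j\le2d,\\ \tau a_j,&j>2d.\end{cases}$$
If $\omega_j$ is the output digit of value $2^i$, let $c_{2j-1}=\kappa2^i$. All other charges are 0.

A position is *regular* if agent $j$ is in well $j$ for every $j$. We write it as $(z,\omega)$, where $z_j=1$ means that agent $j\le2d$ is in its upper state, and $\omega_j=1$ means that agent $j>2d$ is in its lower state. Let $x^0=(z^0,0)$ and $x^-=(z^-,0)=x^0-e_1$. The target $\eta^*$ is the total height at $x^0$.

Note that $\lambda_{2j-1}=1/w_j$, that $\lambda_{\min}\ge R^{-k}\ge2k\nu$, and that $\rho\le R^{2k+2}$.

**Lemma 3.3**

*a) If $z$ is full, then $\kappa\ell(z)\le\rho(z,\omega)\le\tau^2M^2$. If also $*\notin z$, the lower bound is attained for some $\omega$.*

*b) If $z$ is not full, then $\rho(z,\omega)\ge1/8$. If $z\subseteq z^-$, then $\rho(z,\omega)\ge\rho(x^-)=\frac12(1-\tau B)^2$.*

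*c) $\rho(x^0)=0$, and $\rho(x)\ge\kappa$ unless $x$ is a permutation of $x^0$.*

**Proof:** At a regular position, the total height minus $\eta^*$ is $|z|-d+\tau I(z,\omega)$. We have $|I|\le M$, and the charges total at most $2\kappa\bar\ell=\tau^2$.

For full $z$, a violated equation costs at least $\tau^2/2=\kappa\bar\ell$. If none is violated and $*\notin z$, then $\rho$ is $\kappa$ times the circuit's output. This gives (a). Part (b) follows from the same formula, since $I\le B$ when $z\subseteq z^-$.

These observations also give (c) for permutations of regular positions. At any other position, some well does not hold exactly one agent. Since $R>k$, the terms $R^j$ then contribute a nonzero multiple of $R$ to the imbalance. The terms $w_j$ contribute at most $2k$ in absolute value, so $\rho\ge1$. ■

With sums taken over the $d+1$ slots outside $z^-$, define
$$\Lambda=\sum_{j\notin z^-}\frac1{w_j},\qquad\xi=\frac1\Lambda\Big(\rho(x^-)+\kappa\sum_{j\notin z^-}\frac{v(z^-+j)}{w_j}\Big). \tag{6}$$
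The idea is that the team rests at $x^0$ until agent 1 slips, and $\xi$ is roughly the cost of returning. On a fraction of these returns, the team plays the whole game. The next two lemmas show that the average cost is close to $\nu\xi$.

**Lemma 3.4** *Every feasible pair $(\gamma,F)$ has $\gamma\le\nu(\xi+11T\kappa)$.*

**Proof:** We may assume $\gamma\ge0$. By (1), every drop of $F$ is at most $2R^{3k+2}$. Hence $\mathcal B^-F\le\kappa/4$, and
$$\mathcal B^+F\le\rho+\kappa/4. \tag{7}$$
All terms of $\mathcal B^+F$ are nonnegative, so any of them may be omitted from (7).

Let $z$ be full. By (7) and Lemma 3.3(a), raising an agent $j>2d$ within its well lowers $F$ by at most $2\tau^2M^2w_j$. Summing over these agents,
$$0\le F(z,\omega)-F(z,0)\le2\tau^3M^3. \tag{8}$$

Put $f(z)=(F(z,0)-F(x^0))/\kappa$. For full $z$ without $*$, apply (7) at an $\omega$ with $\rho(z,\omega)=\kappa\ell(z)$. Using (8) and $F(z+j,\omega)\le F(z+j-i_j,\omega)$, we get
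$$\sum_{j\in J}\big(f(z)-f(z+j-i_j)\big)\le(1+\tau M)\big(\ell(z)+\tfrac14\big)+\frac{2d\tau^3M^3}{\kappa}\le\ell(z)+1.$$
So Lemma 3.2(b) applies to $f$. Inserting its conclusion into (7) at $x^-$ gives $F(x^-)-F(x^0)\le\xi+11T\kappa$. Finally, feasibility at $x^0$ gives $\gamma\le\nu\big(F(x^-)-F(x^0)\big)$. ■

The converse must account for agents who leave their wells or exchange roles.

**Lemma 3.5** *There is a convex $F$ with $0\le F\le R^{k+2}$ such that $(\nu(\xi-2\kappa),F)$ is feasible.*

**Proof:** From (6) we have $1/(16d)\le\xi\le1$, while $\kappa(K'+2)\le\tau^2/2\le1/(16d)$. Define $g(z)=\xi-\kappa$ if $z\subseteq z^-$, and $g(z)=\kappa v(z)$ otherwise. Then $g$ is nonincreasing, takes values in $[0,1]$, and has $g(z^0)=0$.

For every $z\ne z^0$ and every $\omega$,
$$\sum_{j\notin z}\frac{g(z)-g(z+j)}{w_j}\le\rho(z,\omega)-\frac\kappa2. \tag{9}$$
This follows from Lemma 3.3 in three cases:

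- If $z\subseteq z^-$, the sum is at most $\rho(x^-)-\kappa\Lambda$, by (6).
- If $z$ is full, it is at most $\kappa(1+2\tau M)(\ell(z)-1)$, by Lemma 3.2(a).
- Otherwise it is at most $4d\kappa K'\le2\tau^2$.

For any non-final $x$, let $z(x)=\{j\le2d:x_j\ge2j\}$. Writing $a^+=\max(a,0)$, define
$$\Phi(x)=\sum_j(R^j-\eta_{x_j})^+,\qquad\chi(x)=\prod_j\Big(1-\frac{\eta_{x_j}}{R^{j+1}}\Big)^+,$$
$$U(x)=g(z(x))+2\Phi(x),\qquad F_0=U\chi.$$
As a function of agent $j$'s height, $U$ has slope $-2$ below well $j$, a slope in $[-2,0]$ inside it, and slope 0 above it. So $U$ and $\chi$ are nonnegative, nonincreasing and convex, and so is their product.

We have $\lambda_i(\eta_{i+1}-\eta_i)\le2$ for all $i\le n-2$, and the slopes of $\chi$ are at most $1/R$ in absolute value. Therefore
$$\mathcal B^+F_0\le\mathcal B^+U+2kU/R.$$
We claim that
$$\mathcal B^+F_0(x)\le\rho(x)-\kappa/4\qquad\text{whenever }F_0(x)>0. \tag{10}$$

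If $x$ is regular, then $z(x)\ne z^0$ and $U\le1$, so (10) follows from (9).

Suppose $x$ is not regular. Since $\chi(x)>0$, no agent is above its well. Hence some agent is below its well, and $\Phi\ge R$. The total height is at most $\eta^*-\Phi+2k$, so $\rho\ge\frac12(\Phi-2k)^2\ge\Phi+1$. On the other hand,
$$\mathcal B^+F_0\le4k+2k(1+2\Phi)/R\le\Phi.$$
This proves (10).

Let $F(x)$ be the maximum of $F_0$ over all permutations of $x$. It is nonincreasing and convex, and lies in $[0,R^{k+2}]$. Put $\gamma=\nu(\xi-2\kappa)$, which is at most $\kappa/4$.

If $F(x)>0$, apply (10) to a maximizing permutation. This gives $\mathcal B^+F(x)\le\rho(x)-\kappa/4$, and feasibility at $x$ follows because $\mathcal B^-F\ge0$.

If $F(x)=0$, then $\mathcal B^+F(x)=0$. By Lemma 3.3(c), feasibility follows unless $x$ is a permutation of $x^0$. In that last case,
$$\mathcal B^-F(x)=\nu F(x^-)\ge\nu(\xi-\kappa)(1-2k/R)\ge\gamma .$$
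■

### 3.5 The complexity of covering

**Theorem 3.1** *Given a Type 2 BDP with probabilities in binary, a number of agents $k$ in unary, and a rational $b^*$, deciding whether $C^*(\mathbf 1)\le b^*$ is EXPTIME-complete. Hardness holds with $n=2k+1$, at most two actions per state, and the promise $|C^*(\mathbf 1)-b^*|\ge1$.*

**Proof:** Bellman's equation can be solved as a linear program of exponential size [2], [8], so the problem is in EXPTIME.

For hardness, build the balancing problem of Section 3.4. The numbers $d$ and $k$ are polynomial in the input length, and all other parameters have polynomially many bits. Apply Lemma 3.1 with $\Gamma=R^{k+2}$. Take $\varepsilon\le\nu\kappa$ to be a fixed power of $1/\Gamma$, small enough that both error terms are at most $\nu\kappa$. Lemmas 3.4 and 3.5 give
$$\xi-3\kappa\le\gamma_\varepsilon/\nu\le\xi+12T\kappa .$$

In (6), only $j=p$ and $j=p'$ contribute to the last sum, each with
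$$v(z^-+j)=K+Q\big(T+r(u_0)\big)/d.$$
So $\xi$ is an affine function of $r(u_0)$, with coefficients computable in polynomial time. Its slope is at least $\kappa Q/(2d^2)=500T\kappa$.

Let $\bar\xi$ be the value of this function at $1/2$. If the input is in the language, then $\xi\le\bar\xi-80T\kappa$. Otherwise $\xi\ge\bar\xi+80T\kappa$.

Set $b^*=C_0(1+\varepsilon^2\nu\bar\xi)$. Since $C_0\varepsilon^2\nu\kappa\ge1$, we have $C^*(\mathbf 1)\le b^*-1$ in the first case and $C^*(\mathbf 1)\ge b^*+1$ in the second. ■

The theorem also limits what could replace the greedy rule.

**Corollary 3.1** *Unless PSPACE = EXPTIME, there is no polynomial bound, in the input length, on the size of a Boolean circuit needed to compute an optimal stationary team policy for a Type 2 BDP.*

**Proof:** If there were such a bound, we could try every circuit of that size. Testing whether its policy is proper, and evaluating it by Cramer's rule, requires determinants of exponentially large matrices whose entries are computable in polynomial time. Determinants can be computed in polylogarithmic space [1], so the whole search takes polynomial space. ■

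## 4 Conclusion and Future Directions

We have shown that the optimality of independent greedy agents in [4] holds for any number of agents, but depends on the absence of self-transitions. When they are allowed, individually optimal behavior can lose a factor approaching $k$, and exact optimization for many agents is EXPTIME-complete. The birth-death structure still guarantees that communication is worth at most a constant factor.

We have not optimized the constant 28, and its best value is open. Our reduction also leaves open whether the optimal covering time admits a polynomial-time approximation scheme, and whether the exact problem stays hard when all probabilities come from a fixed finite set.
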